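# A Dichotomy for the Higher-order Common Information of Noisy Exchangeable Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Østergaard's higher-order common information (HCI) vanishes doubly exponentially in the number $n$ of sources for equicorrelated Gaussian variables and for symmetric noisy copies of a fair bit. We ask which decay rates are possible. We consider finite-alphabet sequences in which all pairs have the same law, are dependent, and have no Gács–Körner common part. Exactly two laws occur: the HCI is either of order $\gamma^{2^n}$ or equal to $\exp(-n\ln n-\Theta(n\ln\ln n))$. The second, factorial, law holds for symmetric noisy copies of a uniform letter from any alphabet of size at least three. For bits with a fixed nonzero bias, it holds outside a discrete set of correlations. We also find the exact $n$th-root asymptotics of the relaxed upper bound to the HCI. This bound decays factorially for all the finite sources considered, but only exponentially for equicorrelated Gaussian sources.

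## I. Introduction

How much of the information shared by a few noisy observations is still shared by many? For exchangeable observations, two classical answers do not depend on their number $n$. The smallest pairwise mutual information is constant. The Gács–Körner common information [2] is already zero for $n=2$, unless two observations have a nonconstant common function.

The HCI $R(X_1,\dots,X_n)$ of Østergaard [1] lies between these quantities. It passes one source through a sequence of information bottlenecks. The rate allowed at each stage is the relevance left by the previous stage. For Gaussian variables with common correlation $\rho$, and for independent observations of a fair bit through a binary symmetric channel with crossover probability $p$, it is shown in [1] that the HCI equals, in nats:

$$-\tfrac12\ln\big(1-\rho^{2^{n-1}}\big)\qquad\text{and}\qquad \ln2-h\Big(\frac{1-(1-2p)^{2^{n-1}}}{2}\Big).\tag{1}$$

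In both cases, each new source roughly squares the HCI. It is natural to ask whether the squaring comes from the construction or from the symmetry of these two models.

A single bottleneck is well studied [3], [4]. Its optimal representations at low rate may be rare events [5]. Benger, Asoodeh and Chen [6], building on Witsenhausen [7], solved it for $m$-ary symmetric channels with uniform input. For binary inputs, optimizers can be taken to be binary [8], and for binary pairs the relevant tangent geometry is described in [9], [10]. Cascades with prescribed rates are treated in [11]. These results do not give the long-run behavior of a cascade that sets its own rates, and strong data processing [12] gives only an exponential upper bound. We know of no earlier decay law for the HCI of noisy finite sources beyond the binary model of [1].

In this paper, we consider finite-alphabet sequences whose pairs all have the same law, are dependent, and have no common part. We prove that the HCI is either of order $\gamma^{2^n}$ for some $\gamma\in(0,1)$, or satisfies:

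$$\ln\frac1{R(X_1,\dots,X_n)}=n\ln n+\Theta(n\ln\ln n).\tag{2}$$

We then show that the behavior in (1) is fragile. Replacing the fair bit by a uniform letter from a larger alphabet gives (2) at every nontrivial noise level. Biasing the bits, however slightly, gives (2) outside a discrete set of correlations.

Informally, a representation of relevance $r$ may be always weakly informative, or rarely strongly informative. A bottleneck of rate $r$ leaves about $r^2$ in the first case and about $r/\ln(1/r)$ in the second. Our main step is a gap property of exact optimizers, which shows that a chain that enters the second regime never leaves it.

### A. Notation

Logarithms are natural, $h$ is the binary entropy, and $D$ is relative entropy. For finite sources, $Y$ has a law $P$ with full support on $m$ letters. We write $p_T=P_{Y|T}$ and $V_T=p_T-P$. We use the norm $\|v\|^2=\sum_y v(y)^2/P(y)$ and its inner product.

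The symbols $c,C$ denote positive constants that depend only on $P$ and may change between lines. Constants in asymptotic statements about long chains may also depend on the source. With $\mathsf D(v)\triangleq D(P+v\|P)$, we have $I(T;Y)=\mathbb E\,\mathsf D(V_T)$ and:

$$c\|v\|^2\le \mathsf D(v)\le\|v\|^2,\qquad \mathsf D(v)=\big(\tfrac12+O(\|v\|)\big)\|v\|^2 .$$

We use three standard inequalities, for laws $Q,Q'$, an event $\mathcal B$, a bounded function $f$ and a bounded vector $V$:

$$\mathbb E_Q f\le D(Q\|Q')+\ln \mathbb E_{Q'}e^f,\tag{3}$$

$$Q(\mathcal B)\ln\frac1{Q'(\mathcal B)}\le D(Q\|Q')+\ln 2,\tag{4}$$

$$\|\mathbb E_QV-\mathbb E_{Q'}V\|^2\le 2\big(\mathbb E_Q\|V\|^2+\mathbb E_{Q'}\|V\|^2\big)D(Q\|Q').\tag{5}$$

The last follows from Cauchy–Schwarz and $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le D(Q\|Q')$.

### B. Paper organization

Section II gives the source model, the asymptotics of the upper bound, and the dichotomy. Section III treats Gaussian sources. Section IV identifies discrete sources with factorial decay. The appendix contains the longer proofs.

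## II. Decay of Higher-order Common Information

### A. Definition of HCI and the Source Model

We recall the construction of [1]. Choose a reference $T_1=X_i$ and order the other sources. At stage $\ell$, let $Y$ be the next source, and choose $T_{\ell+1}$ such that:

$$T_{\ell+1}-T_\ell-(X_1,\dots,X_n),\qquad I(T_{\ell+1};T_\ell)\le I(T_\ell;Y).\tag{6}$$

We call any such sequence a *relaxed chain*. It is an *optimal chain* if each $T_{\ell+1}$ maximizes $I(T_{\ell+1};Y)$ and is target-minimal, that is, recoverable from each of its statistics that is sufficient for $Y$. The HCI is the supremum of $\min_j I(T_{n-1};X_j)$ over optimal chains, maximized over orders and minimized over references. The upper bound $R_{\rm ub}$ is defined in the same way with relaxed chains.

For finite $Y$, optimizers always exist. Any $S-T-Y$ gives a pair $(p_T,q)$, with $q=p_S$, such that:

$$\mathbb E[p_T|q]=q,\qquad I(p_T;q)\le I(T;S),\qquad I(S;Y)=\mathbb E D(q\|P).$$

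Conversely, any pair with $\mathbb E[p_T|q]=q$ defines a target-minimal auxiliary $S=q$, generated from $p_T$. The feasible laws of such pairs form a weakly compact set, since mutual information is lower semicontinuous. The objective is continuous on this set, so its maximum is attained. Since $p_S$ is sufficient, we may identify every target-minimal $S$ with $p_S$.

For arbitrary sources, the HCI need not decrease with $n$. The following example shows that the dominance hypothesis in [1, Lemma 9] cannot be dropped.

**Example 1.** Let $A,B,C$ be independent fair bits, and let $X_1=(A,B)$, $X_2=(A,C)$, $X_3=(B,C)$. Then $R(X_1,X_2,X_3)=0$ [1, Example 4]. Now add the product $X_4=ABC$.

With reference $X_1$, process $X_4$ first. Its posterior depends only on $W=AB$, so some optimal chain is generated from $W$. The bit $W$ is dependent on every $X_j$. Hence so is every variable that is generated from $W$ and is not independent of it. Each stage therefore has a positive budget. It also has a positive optimum, as a randomly erased quantization of the current representation shows. References $X_2,X_3$ are symmetric to $X_1$, and for reference $X_4$ we take $W=X_4$. Thus $R(X_1,\dots,X_4)>0$. △

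We therefore study sources in which all pairs play the same role.

**Definition 1.** A sequence $X_1,X_2,\dots$ is *homogeneous* if all pairs $(X_i,X_j)$, $i\ne j$, have the law of one pair $(X,Y)$. A finite-alphabet homogeneous source is *noisy* if $I(X;Y)>0$ and $C_{\rm GK}(X;Y)=0$.

Every exchangeable sequence is homogeneous. For homogeneous sources the reference and the order are immaterial, and $\min_jI(T_\ell;X_j)=I(T_\ell;Y)$. Put $r_\ell\triangleq I(T_\ell;Y)$ and $L_\ell\triangleq\ln(1/r_\ell)$. The HCI and its upper bound are then:

$$R_n=\sup_{\text{optimal chains}}r_{n-1},\qquad \bar R_n=\sup_{\text{relaxed chains}}r_{n-1}.$$

For a noisy source, Ahlswede and Gács [12] provide $s^*<1$ such that $I(S;Y)\le s^*I(S;X)$ whenever $S-X-Y$. Hence every relaxed chain satisfies:

$$r_{\ell+1}\le s^*I(T_{\ell+1};T_\ell)\le s^*r_\ell .\tag{7}$$

### B. Upper Bound to the HCI

The contraction in (7) becomes stronger as the relevance decreases. The logarithm in the next lemma is familiar from the sub-Gaussian constant of a rare event [13], [14].

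**Lemma 1.** Let $\varepsilon>0$, and suppose that $\mathsf D(V_T)\le d$ almost surely. If $r=I(T;Y)>0$ is below a threshold depending only on $\varepsilon$ and $P$, then every $S-T-Y$ satisfies:

$$I(S;Y)\le\frac{d+\varepsilon}{\ln(1/r)}\,I(S;T).$$

*Proof.* We may assume $d\le C$. Let $L=\ln(1/r)$. For a law $Q$ of $T$, put $K=D(Q\|P_T)$ and $s=\mathbb E_QV_T$. It suffices to prove $\mathsf D(s)\le(d+o(1))K/L$ uniformly in $Q$, and then to average over $Q=P_{T|S}$.

Suppose that $K\ge\sqrt L$. The event $\mathcal B=\{\|V_T\|>1/L\}$ has probability at most $CrL^2$. By (4), $Q(\mathcal B)\le(1+o(1))K/L$. Convexity gives $\mathsf D(s)\le d\,Q(\mathcal B)+L^{-2}$, as required.

Suppose that $0<K<\sqrt L$. Let $b=b(P)$ bound $\|V_T\|$. Since $\mathbb EV_T=0$, applying (3) in the direction of $s$ gives, for $\theta>0$:

$$\theta\|s\|\le K+C\theta^2e^{\theta b}r .$$

Taking $\theta=L\min(1,\sqrt K)/(2b)$ yields $\|s\|\le C(K+\sqrt K)/L$. Hence $\mathsf D(s)\le CK/L^{3/2}$. ∎

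In particular, one stage turns a small relevance $r$ into a relevance $r'$ with:

$$r'\le Cr/\ln(1/r).\tag{8}$$

**Theorem 1 (Relaxed upper bound).** For a noisy finite-alphabet homogeneous source, let $\kappa=\max_xD(P_{Y|X=x}\|P)$. Then

$$\lim_{n\to\infty}(n\ln n)\,\bar R_n^{1/n}=e\kappa .$$

*Proof.* Convexity gives $\mathsf D(V_{T_\ell})\le\kappa$. By (7) and Lemma 1, uniformly over relaxed chains:

$$L_{\ell+1}\ge L_\ell+\ln L_\ell-\ln\kappa-o(1).$$

By (7), $L_\ell$ grows at least linearly. Substituting this and summing gives $L_\ell\ge(1-o(1))\ell\ln\ell$. A second substitution gives:

$$L_n\ge n\ln n+n\ln\ln n-n\ln(e\kappa)-o(n).\tag{9}$$

For achievability, let $x^*$ attain $\kappa$, and define:

$$\lambda_1=P(x^*),\qquad \lambda_{\ell+1}=\kappa\lambda_\ell/\ln(e/\lambda_\ell).$$

This sequence decreases, because $\kappa\le\ln(1/\lambda_1)$ by data processing. Thin the event $\{X=x^*\}$ repeatedly and independently to obtain nested events of probabilities $\lambda_\ell$. For $\ell\ge2$, let $T_\ell$ be their indicators. Then $r_\ell\ge\kappa\lambda_\ell$, and the chain is feasible because:

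$$I(T_{\ell+1};T_\ell)=h(\lambda_{\ell+1})-\lambda_\ell h(\lambda_{\ell+1}/\lambda_\ell)\le\lambda_{\ell+1}\ln(e/\lambda_\ell)=\kappa\lambda_\ell .$$

The numbers $M_\ell=\ln(e/\lambda_\ell)$ satisfy $M_{\ell+1}=M_\ell+\ln M_\ell-\ln\kappa$. Successive substitution gives $M_\ell=O(\ell^2)$, then $M_\ell=O(\ell\ln\ell)$, and then $M_\ell\le(1+o(1))\ell\ln\ell$. One more substitution matches (9). ∎

### C. The Two Decay Laws

The following is our main result.

**Theorem 2 (Dichotomy).** For a noisy finite-alphabet homogeneous source, exactly one of the following holds.

1. *Doubly exponential decay:* $R_n=\Theta(\gamma^{2^n})$ for some $\gamma\in(0,1)$.
2. *Factorial decay:* $\ln(1/R_n)=n\ln n+\Theta(n\ln\ln n)$.

*Proof.* See Appendix A. ∎

The theorem does not assume that the optimizers are unique or take finitely many values. By (1), the first case occurs for symmetric noisy copies of a fair bit.

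## III. Decay for Gaussian Sources

For three scalar Gaussian sources, the HCI equals its relaxed upper bound [1, Theorem 3]. The next result, together with (1), shows that this fails for large $n$. It also shows that the factorial bound of Theorem 1 does not extend to general alphabets. The construction uses the efficiency of far thresholds in low-rate Gaussian quantization [15].

**Theorem 3.** For jointly Gaussian scalar variables with common correlation $\rho\in(0,1)$, we have $\bar R_n^{1/n}\to\rho^2$.

*Proof.* Normalize the variables. If $S-X-Y$ and $I(S;X)=\Delta$, then [1, Lemma 10] gives:

$$I(S;Y)\le-\tfrac12\ln(1-\rho^2+\rho^2e^{-2\Delta})\le\rho^2\Delta .$$

Thus (7) holds with $s^*=\rho^2$, which proves the upper bound.

Fix $0<\theta<\rho^2$ and define $t_k$ by $\mathbb P(X>t_k)=\theta^k$. Let $J=\#\{k\ge1:X>t_k\}$ and $W_k=J\,\mathbf 1\{J\ge k\}$. Then $W_{k+1}$ is a function of $W_k$. Since $J$ is geometric:

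$$H(W_k)=h(\theta^k)+\theta^kH(J)\sim k\theta^k\ln(1/\theta).$$

A law with mean $\mu$ has divergence at least $\mu^2/2$ from the standard normal law. Hence, for large $k$:

$$I(W_k;Y)\ge\theta^k\rho^2t_k^2/2\sim\rho^2k\theta^k\ln(1/\theta).$$

It follows that $H(W_{k+1})\le I(W_k;Y)$ for all $k\ge k_0$. The chain $T_\ell=W_{k_0+\ell}$, $\ell\ge2$, therefore satisfies (6), and $\liminf\bar R_n^{1/n}\ge\theta$. ∎

## IV. Factorial Decay for Discrete Sources

We give three families that fall in the second case of Theorem 2. The first is defined by a third-moment condition.

**Theorem 4 (Weak dependence).** Let $k(x,y)$ be symmetric and nonzero, with $\sum_yP(y)k(x,y)=0$ for all $x$. Define $(\mathcal Kf)(x)=\sum_yP(y)k(x,y)f(y)$. Suppose that an eigenvalue of $\mathcal K$ of largest modulus has an eigenfunction $f$ with $\sum_xP(x)f(x)^3\ne0$. Then, for all sufficiently small $\varepsilon>0$, every homogeneous source with pair law $P(x)P(y)(1+\varepsilon k(x,y))$ has factorial decay.

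*Proof.* See Appendix B. ∎

The next family is the $m$-ary version of the binary model in (1).

**Theorem 5 (Symmetric common-source variables).** Let $U$ be uniform on $m\ge3$ letters, and let $0<\rho<1$. Independently for each $j$, let $X_j$ equal $U$ with probability $\sqrt\rho$, and otherwise let it be a fresh uniform letter. Then the decay is factorial, and

$$R_n^{1/n}=\Theta\Big(\frac1{n\ln n}\Big).\tag{10}$$

*Proof.* See Appendix C. ∎

**Theorem 6 (Biased bits).** Fix $\pi\in(0,1)$ with $\pi\ne\frac12$. There is a set $\mathcal E_\pi\subset(0,1)$, with no accumulation point in $[0,1)$, such that the following holds. Every homogeneous binary source with $\mathbb P(X=1)=\pi$ and correlation $\rho\in(0,1)\setminus\mathcal E_\pi$ has factorial decay and satisfies (10).

*Proof.* See Appendix D. ∎

**Remark 1.** In Theorems 5 and 6, stage-wise optimization loses at most an exponential factor relative to the best relaxed chain. For fair bits, it loses a doubly exponential factor.

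## Appendix

### A. Proof of Theorem 2

We first study one stage. Let $T$ belong to an optimal chain, let $S$ be an optimizer for the next stage, and put $r=I(T;Y)$ and $r'=I(S;Y)$. Define:

$$F(\Delta)=\sup\{I(W;Y):\ W-T-Y,\ I(W;T)\le\Delta\}.$$

This function is concave by time sharing. Moreover, $F(0)=0$, and quantizing $p_T$ shows that $\sup F=r$. If $r>0$, then $F(r)<r$ by (7), so the right derivative of $F$ at $r$ is positive. Denote it by $1/\beta$. Concavity gives:

$$r/\beta\le r'<r.\tag{11}$$

Thus $\beta>1$, and by induction every $r_\ell$ is positive. The supporting line at $r$ also shows that $I(S;T)=r$, and that $S$ maximizes $\beta I(W;Y)-I(W;T)$ over all $W-T-Y$.

Let $\nu$ be the law of $q=p_S$. For a value $s=q-P$ of $V_S$, let $Q_s$ be the conditional law of $T$, and put $K_s=D(Q_s\|P_T)$. Then $\mathbb E_{Q_s}V_T=s$, and the average of $K_s$ is $r$. Statements about values $s$ are meant almost surely.

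The first part of the next lemma is the usual optimality condition of rate-distortion theory [16]. The bound (12) is a version of the cluster-variance condition of deterministic annealing [17].

**Lemma 2 (One-stage optimality).** Define:

$$w(t,q)=\prod_y\Big(\frac{q(y)}{P(y)}\Big)^{\beta p_t(y)},\qquad Z(t)=\int w(t,q)\,\nu(dq),\qquad \Psi(q)=\mathbb E\frac{w(T,q)}{Z(T)}.$$

Then $dQ_s/dP_T=w(\cdot,q)/Z$. Moreover, $\Psi\le1$ on the simplex, with equality $\nu$-almost everywhere, and:

$$\mathbb E_{Q_s}\|V_T-s\|^4\le C/\beta^2.\tag{12}$$

If $r\le c$, then also:

$$K_s\le\beta\|s\|^2+C\beta r.\tag{13}$$

*Proof.* For a kernel $N$ from $T$ to the simplex and a law $\nu'$, consider $\mathbb E\ln w(T,q)-\mathbb ED(N_T\|\nu')$. This is at most $\beta I(q;Y)-I(q;T)$, with equality for the kernel of $S$ and $\nu'=\nu$. That pair is therefore a maximizer.

For fixed $\nu'$, the Gibbs variational principle gives the maximum $\mathbb E\ln\int w(T,q)\nu'(dq)$, attained only by the kernel proportional to $w\,\nu'$. This proves the density formula. Perturbing $\nu$ toward a point mass at $q$ gives $\Psi(q)\le1$. Equality holds almost everywhere because $\int\Psi\,d\nu=1$.

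Given $q$ with $\Psi(q)=1$, multiply $q(y)$ by $e^{\theta/\beta}$, where $\theta\in\mathbb R$, and renormalize. The inequality $\Psi\le1$ at the new point reads:

$$\mathbb E_{Q_s}e^{\theta p_T(y)}\le\big(1-q(y)+q(y)e^{\theta/\beta}\big)^\beta\le e^{\theta q(y)+\theta^2/(8\beta)} .$$

The last step is Hoeffding's lemma. This sub-Gaussian bound proves (12).

Let $\mathcal N=\{q:q\ge P/2\}$. Then $\nu(\mathcal N^c)\le Cr$. Since $\int s\,d\nu=0$, we also have $\|\int_{\mathcal N}s\,d\nu\|\le Cr$. On $\mathcal N$, we have $\ln(q/P)\ge s/P-C\|s\|^2$ in each coordinate. Restricting the integral defining $Z$ to $\mathcal N$ and applying Jensen's inequality gives $\ln Z\ge-C\beta r$. Finally, $K_s=\beta\mathsf D(s)-\mathbb E_{Q_s}\ln Z$, which proves (13). ∎

The next lemma uses a dyadic quantizer. Quantization of weakly informative observations is studied in [18].

**Lemma 3 (Slope bound).** Let $0<\theta\le1$, and let $r$ be below a threshold depending only on $\theta$ and $P$. If $a\ge2r$ and $\mathbb E[\|V_T\|^2;\|V_T\|^2\ge a]\ge\theta r$, then

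$$\beta r\le\frac C\theta\,\frac ra\ln\frac ar .$$

*Proof.* Partition the nonzero vectors into finitely many cones, each having a unit vector $\mathbf e$ with $\langle v,\mathbf e\rangle\ge\|v\|/2$ on the cone. Put $J=0$ if $\|V_T\|^2<a$. Otherwise define $J$ by $2^{J-1}a\le\|V_T\|^2<2^Ja$. Let $W$ record $J$ and, when $J\ge1$, the cone containing $V_T$.

When $J\ge1$, we have $\|\mathbb E[V_T|W]\|^2\ge\mathbb E[\|V_T\|^2|W]/8$. Hence $I(W;Y)\ge c\theta r$. Also $\mathbb EJ\le Cr/a$. Since the geometric law maximizes entropy at a given mean, $H(W)\le C(r/a)\ln(a/r)$.

Optimality of $S$ gives $\beta(I(W;Y)-r')\le H(W)$. By (8), $r'\le I(W;Y)/2$ when $r$ is small. ∎

Put $\Lambda\triangleq\ln(1/(\beta r))$. We call $T$ **steep** if $\Lambda\ge\Lambda_0$, where $\Lambda_0=\Lambda_0(P)$ is large enough for the next two lemmas. Since $\beta>1$, a steep $T$ has $r\le e^{-\Lambda_0}$.

**Lemma 4 (Gap).** There is $\delta=\delta(P)>0$ with the following property. If $T$ is steep, then $V_S$ takes exactly one value $s_0$ in the ball $\beta\|s\|^2<\delta\Lambda$. Moreover, $\|s_0\|^2\le Cr'$, and the values outside the ball contribute at least half of $\mathbb E\|V_S\|^2$.

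*Proof.* We first choose $\delta\le\frac14$ small, and then $\Lambda_0$ large. In this proof, $C$ does not depend on $\delta$.

Let $s$ be a value in the ball. By (13), $K_s\le\delta\Lambda+1$. The event $\mathcal B=\{\beta\|V_T\|^2>\delta\}$ has probability at most $Ce^{-\Lambda}/\delta$. Hence (4) gives $Q_s(\mathcal B)\le2\delta$.

Since $Q_s(\mathcal B^c)\ge\frac12$, the bound (12) forces $\beta\|s\|^2\le C$, and so $\mathbb E_{Q_s}\|V_T\|^4\le C/\beta^2$. Splitting according to $\mathcal B$ and applying Cauchy–Schwarz yields:

$$\beta\,\mathbb E_{Q_s}\|V_T\|^2\le C\sqrt\delta .$$

For small $\delta$, this also implies $P+s\ge P/2$.

If $s,\tilde s$ are two values in the ball, Lemma 2 gives:

$$D(Q_s\|Q_{\tilde s})=\beta D(P+s\|P+\tilde s)\le2\beta\|s-\tilde s\|^2 .$$

By (5), $\|s-\tilde s\|^2\le C\sqrt\delta\,\|s-\tilde s\|^2$. Thus $s=\tilde s$ for small $\delta$.

The complement $\mathcal O$ of the ball has probability $\alpha\le Ce^{-\Lambda}/(\delta\Lambda)\le\frac12$. Hence $s_0$ exists and $\|s_0\|^2\le Cr'$. Since $\mathbb EV_S=0$, Cauchy–Schwarz gives $(1-\alpha)^2\|s_0\|^2\le\alpha\,\mathbb E[\|V_S\|^2;\mathcal O]$. This proves the last claim. ∎

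We call $s_0$ the *inner* value and all other values *outer*.

**Lemma 5 (Persistence).** If an infinite optimal chain has a steep member, then $L_n\le n\ln n+O(n\ln\ln n)$.

*Proof.* Suppose that $T_\ell$ is steep, with parameters $\beta_\ell,\Lambda_\ell$, and put $\eta=r_{\ell+1}/r_\ell$. Let $a_{\ell+1}$ be the essential infimum of the squared norms of the outer values of $V_{T_{\ell+1}}$. Then $a_{\ell+1}\ge\delta\Lambda_\ell/\beta_\ell$, so:

$$\frac{r_{\ell+1}}{a_{\ell+1}}\le\frac{\eta\, e^{-\Lambda_\ell}}{\delta\Lambda_\ell}.$$

By Lemma 4, we may apply Lemma 3 to $T_{\ell+1}$ with $\theta=\frac12$. This gives:

$$e^{-\Lambda_{\ell+1}}\le C\eta\ln(1/\eta)\,e^{-\Lambda_\ell}\le\sqrt\eta\,e^{-\Lambda_\ell}.$$

The last step holds because $\eta\le C/\Lambda_0$ by (8). Hence all later members are steep, and $\Lambda_\ell\ge L_\ell/2-O(1)$. By (9), for large $\ell$:

$$\Lambda_\ell\ge\tfrac13\,\ell\ln\ell .\tag{14}$$

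We next show that $a_\ell$ can decrease only slowly. Let $s_0$ be the inner value of $V=V_{T_\ell}$, and let $s$ be an outer value of $V_{T_{\ell+1}}$. We have $\beta_\ell\|s_0\|^2\le Ce^{-\Lambda_\ell}$ and $\beta_\ell\|s\|^2\ge\delta\Lambda_\ell$. Thus (12) gives $Q_s(V=s_0)\le C/\Lambda_\ell^2$, and therefore:

$$\|s\|^2\ge\big(1-C/\Lambda_\ell^2\big)a_\ell-\mathbb E_{Q_s}\|V-s\|^2 .\tag{15}$$

The last term is at most $C/\beta_\ell\le C\|s\|^2/\Lambda_\ell$. Hence $a_{\ell+1}\ge(1-C/\Lambda_\ell)a_\ell$. By (14), $\ln(1/a_\ell)\le O(\ln\ln\ell)$.

Lemma 3 also gives $\beta_\ell\le CL_\ell/a_\ell$. Together with (11), this yields:

$$L_{\ell+1}\le L_\ell+\ln L_\ell+\ln(C/a_\ell).\tag{16}$$

Successive substitution gives $L_\ell=O(\ell^2)$, then $L_\ell=O(\ell\ln\ell)$, and then the claim. ∎

**Remark 2.** Suppose also that, for large $\ell$, we have $\|V_{T_\ell}\|^2\le a_\ell$, and that distinct values of $V_{T_\ell}$ have squared distance at least $a_\ell$. For independent copies $V,V'$ under $Q_s$, the last term in (15) is:

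$$\tfrac12\mathbb E\|V-V'\|^2\le\frac{\mathbb E\|V-V'\|^4}{2a_\ell}\le\frac C{\beta_\ell^2a_\ell}\le\frac{Ca_\ell}{\Lambda_\ell^2}.$$

Here we used $\beta_\ell a_\ell\ge\beta_\ell\|s\|^2\ge\delta\Lambda_\ell$. By (14), $\inf_\ell a_\ell>0$. Then (16) and Theorem 1 give (10).

*Proof of Theorem 2.* Every finite optimal chain extends to an infinite one. If some optimal chain has a steep member, Lemma 5 and (9) give factorial decay.

Suppose that no optimal chain has a steep member. Consider a stage with $r$ small. Since $T$ is not steep, $1/\beta\le Cr$. For values with $\|s\|^2<r$, the bounds (5) and (12) give:

$$\|s\|^2\le2\big(\|s\|^2+C/\beta+Cr\big)K_s\le C_1rK_s,$$

where $C_1$ depends only on $P$. These values contribute at most $C_1r^2$ to $\mathbb E\|V_S\|^2$.

If $r'>2C_1r^2$, then Lemma 3 applies to $S$ with $a=r$ and $\theta=\frac12$. By (8), $r'/r$ is small, so $S$ would be steep. Hence $r'\le2C_1r^2$.

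In the other direction, (12) gives:

$$r\le\mathbb E\|V_T\|^2=\mathbb E\|V_S\|^2+\mathbb E\|V_T-V_S\|^2\le Cr'+C/\beta .$$

By (8), $1/\beta\ge cr$, and (11) gives $r'\ge cr^2$.

By (7), both bounds hold from a fixed stage onward in all optimal chains. Taking suprema gives $cR_n^2\le R_{n+1}\le CR_n^2$ for large $n$. Thus $2^{-n}\ln R_n$ converges to a limit $\ln\gamma$, with error $O(2^{-n})$. Since $R_n\to0$, we have $\gamma<1$. ∎

The proof shows that the decay is factorial exactly when some optimal chain has a steep member.

### B. Proof of Theorem 4

We first show that a weak, skewed representation becomes steep in one stage.

**Lemma 6.** Let $B\ge1$ and $\tau^2=\mathbb E\|V_T\|^2$, and suppose that $\|V_T\|\le B\tau$. Suppose that some unit vector $\mathbf e$ maximizing $\mathbb E\langle V_T,\mathbf e\rangle^2$ satisfies $|\mathbb E\langle V_T,\mathbf e\rangle^3|\ge\tau^3/B$. If $r$ is below a threshold depending only on $B$ and $P$, then every optimizer $S$ is steep.

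*Proof.* Let $W=\langle V_T,\mathbf e\rangle/\tau$, with the sign chosen so that $\mathbb EW^3>0$. Put $\lambda=\mathbb EW^2\in[1/m,1]$. For small $\theta>0$, the law $dQ=(1+\theta W)dP_T$ has $\|\mathbb E_QV_T\|\ge\lambda\theta\tau$ and:

$$K\triangleq D(Q\|P_T)=\tfrac12\lambda\theta^2-\tfrac16\theta^3\,\mathbb EW^3+O(\theta^4).$$

We can therefore fix $\theta,\xi>0$, depending only on $B$ and $m$, such that $(\lambda\theta)^2/(2K)\ge\lambda+3\xi$.

Consider the binary auxiliary that equals one with conditional probability $\alpha(1+\theta W)$. Its rate is $\alpha K+O(\alpha^2)$, and its relevance is at least $\alpha\mathsf D(\mathbb E_QV_T)$. A choice $\alpha=(1-o(1))r/K$ is feasible. Hence, for small $r$:

$$r'\ge(\lambda+2\xi)\tau^2r .$$

Now let $s$ be a value of $V_S$ with $\|s\|<\zeta\tau$. Applying (3) with $f=\langle V_T,s\rangle/(\lambda\tau^2)$ gives:

$$K_s\ge\big(1-\tfrac12e^{B\zeta/\lambda}\big)\frac{\|s\|^2}{\lambda\tau^2}.$$

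For a small fixed $\zeta$ and small $r$, this implies $\mathsf D(s)\le(\lambda+\xi)\tau^2K_s$. Such values contribute at most $(\lambda+\xi)\tau^2r$ to $r'$. The remaining values contribute at least $\xi r'/(1+2\xi)$.

Lemma 3 now applies to $S$ with $a=\zeta^2\tau^2\ge\zeta^2r$. By (8), $r'/a\to0$ as $r\to0$. Thus $S$ is steep for small $r$. ∎

*Proof of Theorem 4.* For small $\varepsilon$ the pair law has full support, so the source is noisy. For $\mathbf e(y)=P(y)g(y)$, we have $\|\mathbf e\|^2=\sum_yP(y)g(y)^2$ and $\langle V_X,\mathbf e\rangle=\varepsilon(\mathcal Kg)(X)$. Hence $f$ gives a direction of maximal variance with nonzero third moment. The law of $V_X/\tau$ does not depend on $\varepsilon$, while $r\to0$ as $\varepsilon\to0$. By Lemma 6, $T_2$ is steep. ∎

### C. Proof of Theorem 5

Here $P$ is uniform. Let $\mathbf 1_j$ be the point mass at $j$. For $0<\alpha\le1$ and $0<\rho<1$, call $T$ an $(\alpha,\rho)$-*star* if $V_T=0$ with probability $1-\alpha$, and $V_T=\rho(\mathbf 1_j-P)$ with probability $\alpha/m$ for each $j$. The source $X$ is a $(1,\rho)$-star.

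The case $\alpha=1$ of the next lemma is contained in [6]. We need all $\alpha$ in order to iterate.

**Lemma 7.** If $m\ge3$ and $T$ is a star, then some optimizer $S$ is a star.

*Proof.* Average an optimal law of $(p_T,q)$ over all permutations of the alphabet. It remains optimal, since mutual information is convex in the channel. Thus we may take $\nu$, and hence $Z$, to be symmetric. With $g=\beta\rho$ and $G=(\prod_jq_j)^{1/m}$, we obtain:

$$\Psi(q)\propto\omega G^\beta+G^{\beta-g}\sum_jq_j^g,\qquad\omega\ge0 .$$

By Lemma 2, $\nu$ is carried by the maximizers of $\Psi$. These are interior points, since $\Psi$ vanishes on the boundary. If $g\le1$, the only maximizer is $P$, which contradicts $r'>0$. Hence $g>1$.

Fix the sum and product of three coordinates $x\le y\le z$, not all equal. Such triples form an arc, from $y=z$ to $x=y$, along which $x$ increases. In its interior, a tangent vector is $\dot x=x/((x-y)(x-z))$, with $\dot y,\dot z$ defined symmetrically. The derivative of $x^g+y^g+z^g$ is $g$ times the second divided difference of $t^g$, which is positive.

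Thus, at a maximizer, the two smallest of any three coordinates are equal. Up to permutation, $q=(z,1,\dots,1)/(z+m-1)$ with $z\ge1$.

It remains to show that at most one $z>1$ is a maximizer. Along this curve:

$$\Psi\propto(z+m-1)^{-\beta}\big[\omega z^{\beta/m}+z^{(\beta-g)/m}(z^g+m-1)\big].$$

Its derivative is a positive multiple of $N(z)-\omega z^{g/m}(z-1)$, where:

$$N(z)=(1-\rho)(m-1)-(m-1+\rho)z+(1+(m-1)\rho)z^g-(1-\rho)z^{g+1}.$$

Two maximizers would give three critical points in $z>1$. We show that there are at most two.

If $g\le2$, then $g/m<1$, and the coefficients of $N(z)-\omega z^{g/m}(z-1)$ change sign at most three times. Descartes' rule for real exponents allows at most three positive zeros, and one of them is $z=1$.

If $g>2$, the critical points in $z>1$ solve $\Phi(z)=\omega$, where $\Phi(z)=z^{-g/m}N(z)/(z-1)$. With $z=e^{2t}$, differentiation gives:

$$\frac{4z^{1+g/m}\Phi'(z)}{\rho(z^g-1)}=g(m-2)f_1(t)+mf_2(t)-m(g-1)-\frac{4g(m-1)(1-\rho)}{m\rho},$$

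where

$$f_1(t)=\coth t-\coth gt,\qquad f_2(t)=\coth t\,(g\coth gt-\coth t).$$

The function $f_1$ is strictly decreasing, because $\sinh gt\ge g\sinh t$.

The function $f_2$ has limit $(g^2-1)/3$ at zero and the smaller limit $g-1$ at infinity. For any real $b$, the odd function $(f_2(t)-b)\sinh^2t\,\sinh gt$ is a nonzero combination of $\sinh gt$ and $\sinh((g\pm2)t)$. As a sum of six exponentials, it has at most five real zeros, counted with multiplicity. At least three are at the origin, so at most one is positive. Hence $f_2$ is injective on $t>0$, and therefore decreasing.

It follows that $\Phi'$ has at most one zero in $z>1$. Thus $\Phi=\omega$ has at most two solutions there. ∎

*Proof of Theorem 5.* By Lemma 7, there is an optimal chain of $(\alpha_\ell,\rho_\ell)$-stars. Suppose first that $\liminf\alpha_\ell=0$. With $a=(m-1)\rho_\ell^2$, we have $r_\ell/a\le\alpha_\ell$, so Lemma 3 gives a steep member.

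Otherwise, $\|V_{T_\ell}\|/\tau\le\alpha_\ell^{-1/2}$ is bounded. The covariance is isotropic on the zero-sum vectors, so the unit vector $\mathbf e$ along $\mathbf 1_1-P$ maximizes the variance. Moreover:

$$\frac{\mathbb E\langle V_{T_\ell},\mathbf e\rangle^3}{\tau^3}=\frac{m-2}{(m-1)^2\sqrt{\alpha_\ell}}\ge\frac1{(m-1)^2}.$$

Since $r_\ell\to0$, Lemma 6 gives a steep member. In both cases Remark 2 applies and proves (10). ∎

### D. Proof of Theorem 6

We show that the doubly exponential chains eventually lie on one analytic curve. A binary representation is described by the two values $0<u<\pi<v<1$ of $\mathbb P(Y=1|T)$. Initially, $u=\pi(1-\rho)$ and $v=u+\rho$. The tangent argument below follows [4], [8]–[10].

**Lemma 8.** The optimizer is unique and binary. Its values $(u',v')$ depend analytically on $(u,v)$.

*Proof.* With $q=\mathbb P(Y=1|S)\in[u,v]$, we have:

$$\beta I(S;Y)-I(S;T)=\mathbb E\phi(q)-\phi(\pi),\qquad \phi(q)=h\Big(\frac{q-u}{v-u}\Big)-\beta h(q).$$

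Every law on $[u,v]$ with mean $\pi$ can occur. Hence all optimizers are carried by the contact set of one line lying above $\phi$. There are at least two contacts, since $r'>0$. They are interior, since $\phi$ has infinite slopes at $u$ and $v$.

The second derivative

$$\phi''(q)=\frac\beta{q(1-q)}-\frac1{(q-u)(v-q)}\tag{17}$$

has at most two zeros and is negative near both endpoints. By Rolle's theorem, both zeros lie strictly between the contacts $u'<v'$ of any double tangent. Consequently, every double tangent lies above $\phi$, meets it only at $u',v'$, and has $\phi''(u'),\phi''(v')<0$.

This proves that the optimizer is unique and binary. Conversely, a double tangent for any $\beta>0$, with $u'<\pi<v'$ and $I(S;T)=r$, gives the optimizer.

As a function of $(u',v')$, the Lagrangian is stationary exactly at double tangents. Its Hessian there is diagonal, with negative entries $\mathbb P(q=u')\phi''(u')$ and $\mathbb P(q=v')\phi''(v')$. Also $\nabla I(S;T)=\beta\nabla I(S;Y)\ne0$, by strict concavity of $h$. Hence the two stationarity equations and the budget equation have an invertible Jacobian in $(u',v',\beta)$. The analytic implicit function theorem completes the proof. ∎

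*Proof of Theorem 6.* Write $u=\pi+x(y-1)$ and $v=\pi+x(y+1)$, where $x>0$ and $|y|<1$. The rarer value has probability $(1-|y|)/2$. Use $(x',y')$ for the next representation, and put $\sigma=x'/x$ and $\mu=\sigma y'-y$.

*Local form of one stage.* A double tangent requires $\phi''(q)$ and $q\phi''(q)$ to integrate to zero over $[u',v']$. By (17), this holds for some $\beta>0$ exactly when the probability densities on $z\in[-1,1]$ proportional to

$$\frac1{1-(\mu+\sigma z)^2}\qquad\text{and}\qquad\frac1{q(1-q)},\quad q=\pi+x\sigma(y'+z),$$

have equal means. Near the origin, these means have the forms $\mu\sigma M_1(\mu,\sigma)$ and $x\sigma M_2(x\sigma,y')$, with $M_1,M_2$ analytic and $M_1(0,0)=\frac23$. Similarly, $I(S;T)=\sigma^2J_1(\mu,\sigma,y')$ and $r=x^2J_2(x,y)$, with $J_1,J_2$ analytic and positive at the origin.

For small $x,\sigma>0$ and small $|y|,|y'|$, an optimal stage is therefore characterized by:

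$$\mu M_1=xM_2,\qquad\sigma\sqrt{J_1}=x\sqrt{J_2},\qquad y=\sigma y'-\mu .$$

The Jacobian in $(\mu,\sigma,y)$ is invertible at the origin, and the solution vanishes when $x=0$. Hence there are analytic functions $A,B$, with $B(0,0)>0$, such that the system is locally equivalent to:

$$y=xA(x,y'),\qquad x'=x^2B(x,y').\tag{18}$$

*The exceptional curve.* We use the sequence-space method for stable manifolds [19]. Given $x_0$, consider the equations:

$$y_k=x_kA(x_k,y_{k+1}),\qquad x_{k+1}=x_k^2B(x_k,y_{k+1}),\qquad k\ge0,$$

for bounded sequences $(x_k)_{k\ge1}$ and $(y_k)_{k\ge0}$. Their linearization at zero is triangular and invertible on $\ell^\infty\times\ell^\infty$. The analytic implicit function theorem gives an arbitrarily small $b>0$ with the following property. For every sufficiently small $x_0$, there is exactly one solution with all entries in $[-b,b]$, and $y_0=\Gamma(x_0)$ is analytic, with $\Gamma(0)=0$.

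If a member of the chain has $x$ small and $y=\Gamma(x)$, this solution is the rest of the chain. By (18), the decay is doubly exponential.

Conversely, suppose that the chain has no steep member. The rarer value of $V_T$ contributes at least half of $\mathbb E\|V_T\|^2$, and its squared norm $a$ satisfies $r/a\le1-|y|$. For small $r$, Lemma 3 therefore excludes $1-|y|\le c$. Lemma 6 excludes $b<|y|<1-c$, because the absolute skewness is $2|y|/\sqrt{1-y^2}$.

Thus $|y|\le b$ whenever $r$ is below a threshold depending only on $\pi$. Then $r$ is comparable to $x^2$, so $x$ is small, and $\sigma$ is small by (8). All later stages obey (18), and uniqueness gives $y=\Gamma(x)$.

We have found $r_*=r_*(\pi)>0$ such that, at any member with $r<r_*$:

$$\text{the decay is doubly exponential}\iff |y|\le b\ \text{ and }\ y=\Gamma(x).\tag{19}$$

We take $r_*$ so small that $|\Gamma|<b$ on a neighborhood of all values of $x$ with $r\le r_*$ and $|y|\le b$.

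*Varying the correlation.* Let $\mathcal E_\pi$ be the set of $\rho\in(0,1)$ with doubly exponential decay. Suppose that it accumulates at $\rho_0\in(0,1)$. Choose $\ell$ with $r_\ell(\rho_0)<r_*$.

By Lemma 8, the function $y_\ell(\rho)-\Gamma(x_\ell(\rho))$ is analytic near $\rho_0$. By (19), its zeros accumulate there. It therefore vanishes near $\rho_0$, and $\mathcal E_\pi$ contains a neighborhood of $\rho_0$. Hence the accumulation points form an open and closed subset of $(0,1)$.

Finally, the pair law is $P(i)P(j)(1+\rho f(i)f(j))$, where $f(i)=(i-\pi)/\sqrt{\pi(1-\pi)}$. Since $\pi\ne\frac12$, the third moment of $f$ is nonzero. By Theorem 4, $\mathcal E_\pi$ contains no sufficiently small $\rho$. Thus it has no accumulation point in $[0,1)$.

For $\rho\notin\mathcal E_\pi$, the chain has a steep member. The two values of $V_{T_\ell}$ lie on opposite sides of zero, so Remark 2 gives (10). ∎

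## Conclusions

For noisy finite-alphabet homogeneous sources, the HCI decays either doubly exponentially or factorially. The second law occurs exactly when some optimal chain reaches a representation whose bottleneck slope is sufficiently large relative to its relevance. The binary closed form of [1] is therefore not representative of its biased or $m$-ary analogues.

Three questions remain open. We have not determined whether the sets $\mathcal E_\pi$ are empty. We do not know whether factorial decay holds for almost every admissible pair law when $m\ge3$. We also do not know whether it always takes the sharper form (10).
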